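# Limits of Explicit Pseudo-Transient Continuation with Bound Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study methods that minimize $f$ on a box using only the residual $F(u)=u-\mathcal P(u-\nabla f(u))$, where $f$ is 1-strongly convex and $\nabla f$ is $\kappa$-Lipschitz. We prove that every method based on convex averaging, with weights fixed in advance, needs at least order $\kappa/\log^3\kappa$ evaluations to halve the error on some high-dimensional problem. Forward Euler is therefore optimal in this class up to logarithms. The class contains the explicit pseudo-transient method of Kelley and Liao when $\epsilon\le1$ and the steps are prescribed and at most $\sqrt\epsilon/2$. On quadratics, with such a constant step and $\epsilon\kappa\le1$, that method converges without strict complementarity, and tuned parameters halve the error in $O(\sqrt\kappa\log\kappa)$ evaluations. A degenerate quadratic in two variables shows that the constant $1/2$ in the step restriction is sharp.

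**Key words:** *pseudo-transient continuation, bound constraints, lower bounds, degeneracy*

**Mathematics Subject Classification:** *65K10, 65H10, 90C25, 90C60*

## 1 Introduction

This paper establishes limits on the speed and the stability of explicit pseudo-transient continuation (ΨTC) for bound-constrained optimization. We first describe the dynamics, summarize the results, and relate them to earlier work.

ΨTC methods [9, 11] compute a steady state by following a differential equation. To minimize $f$ on a box $\Omega\subset R^N$ one uses

$$u'=-F(u),\qquad F(u)=u-T(u),\qquad T(u)=\mathcal P(u-\nabla f(u)),\tag{1.1}$$

where $\mathcal P$ is the projection onto $\Omega$. Kelley and Liao [10] applied an explicit method of Han and Han [8] to (1.1). The method has a time step $\delta$ and a parameter $\epsilon$. They proved local convergence for every $\delta$ when $\epsilon\rho(F'(u^*))<4/3$ and every active constraint is binding. They left the degenerate case open, reporting favorable experiments, and asked how the number of iterations could be reduced.

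Suppose that $f$ is 1-strongly convex and $\nabla f$ is $\kappa$-Lipschitz. Forward Euler halves the error in $O(\kappa\log\kappa)$ steps. Explicit ΨTC is a momentum method, so one would hope to replace $\kappa$ by $\sqrt\kappa$. We prove three results.

1. Consider any method whose evaluation points and output are convex combinations of $u_0$ and earlier values of $T$, with weights fixed in advance. It needs at least $c\kappa/\log^3\kappa$ evaluations on some smooth, nondegenerate problem of high dimension (Theorem 2.5). The method may have unlimited memory and different weights at every step. Explicit ΨTC with $\epsilon\le1$ and prescribed steps $\delta_n\le\sqrt\epsilon/2$ is such a method.

2. The obstruction is absent for quadratic $f$. There, explicit ΨTC converges globally if $\epsilon\kappa\le1$ and $\delta\le\sqrt\epsilon/2$, even for degenerate constraints. It attains the square-root rate when both inequalities are equalities (Theorem 2.4).

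3. If $1/2$ is replaced by any larger constant, the method can diverge on a degenerate quadratic, however small $\epsilon\kappa$ is required to be (Theorem 3.1). Hence the nondegeneracy assumption of [10, Theorem 2.7] cannot be removed.

The classical lower bound for strongly convex minimization has order $\sqrt\kappa$. It is attained by methods that use $\nabla f$ or the rescaled map $\mathcal P(u-\nabla f(u)/\kappa)$ [15]. Our bound concerns the unit step in (1.1), which is the one used in [10].

The map $T$ is also a generalized conditional gradient step with a strongly convex composite term [2]. Lower bounds for ordinary conditional gradient methods [12, 7] use a linear minimization oracle on sets other than boxes. Acceleration has also been ruled out for Bregman methods with general reference functions [3], and for the heavy-ball method [6]. These results do not give a bound for (1.1), and we know of none beyond order $\sqrt\kappa$ for the class considered here.

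Our proof starts from the duality used in performance estimation [4, 17]. We regard the multipliers in a possible convergence proof as an electrical network. A decomposition of that network shows that no multipliers can certify fast convergence.

We state the algorithm in § 1.1. The upper and lower bounds are in § 2, and the degenerate example is in § 3.

### 1.1 Explicit ΨTC

Given $u_0\in\Omega$, $\epsilon>0$, and steps $\delta_n>0$, set $\omega_n=\delta_n/(\delta_n+\epsilon)$.

**Algorithm 1.** Let $z_0=\delta_0F(u_0)$. For $n=0,1,\dots$ compute

$$v_n=\mathcal P(u_n-z_n),\qquad z_{n+1}=\omega_n(z_n+\epsilon F(v_n)),\qquad u_{n+1}=\mathcal P(u_n-z_{n+1}).$$

This is Algorithm 2 of [10] without its stopping test. As in the unconstrained algorithm there, we use $\delta_0$ in the initialization and evaluate $F$ at the most recent predictor. We write $\delta$ and $\omega$ when the step is constant.

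## 2 Theory

Norms are Euclidean, and $s_+=\max(s,0)$. We use the following hypotheses throughout this section.

**Assumption 2.1.**

1. $\Omega$ is a closed box, possibly unbounded, and $u_0\in\Omega$.
2. $f(u)=\frac12\|u\|^2+h(u)$, where $h$ is convex on $R^N$.
3. $\nabla h$ is Lipschitz continuous with constant $L=\kappa-1\ge1$.

Then $T(u)=\mathcal P(-\nabla h(u))$, and the constrained minimizer $u^*$ is the unique fixed point of $T$.

### 2.1 Averaged Methods

An *averaged method with $n$ evaluations* computes

$$x_i=Y_iu_0+\sum_{j=0}^{i-1}c_{ij}T(x_j),\qquad 0\le i\le n,\tag{2.1}$$

and returns $x_n$. Here $c_{ij}\ge0$ and $Y_i=1-\sum_jc_{ij}\ge0$. The weights may depend on $\kappa$ and $n$, but not otherwise on the problem. These are iterations of Mann type [14]. Among affine schemes with fixed coefficients, they are exactly those that stay feasible whatever values $T$ takes in $\Omega$.

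**Lemma 2.2.** *Let $\epsilon\le1$ and let the steps $\delta_n\le\sqrt\epsilon/2$ be prescribed. Then the two projections displayed in Algorithm 1 have no effect, and every $u_n$ and $v_n$ is produced by an averaged method.*

*Proof.* Let $c=\epsilon^{-1/2}\ge1$ and $y_n=u_n-cz_n$. We show by induction that $u_n$ and $y_n$ are convex combinations, with fixed weights, of $u_0$ and earlier values of $T$. This holds for $n=0$ because $y_0=(1-c\delta_0)u_0+c\delta_0T(u_0)$.

The point $u_n-z_n$ lies between $u_n$ and $y_n$, so it equals $v_n$. Hence

$$\hat y\equiv u_n-(1+c)z_{n+1}=u_n+\alpha(y_n-u_n)+\alpha'(T(v_n)-u_n),$$

where $\alpha=(1+c)\omega_n(1-\epsilon)/c$ and $\alpha'=(1+c)\omega_n\epsilon$. Both are nonnegative, and

$$\alpha+\alpha'\le\omega_n(1+2\sqrt\epsilon)\le\omega_n(1+\epsilon/\delta_n)=1.$$

Since $u_n-z_{n+1}$ lies between $u_n$ and $\hat y$, it equals $u_{n+1}$, and $y_{n+1}=\hat y$. □

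Forward Euler is also an averaged method. Its rate is standard, and we include the proof for comparison.

**Lemma 2.3.** *Let Assumption 2.1 hold. The iteration $u_{n+1}=u_n-F(u_n)/\kappa$ satisfies*

$$\|u_n-u^*\|^2\le\kappa(1-1/\kappa)^n\|u_0-u^*\|^2.$$

*Proof.* Translate so that $u^*=0$, and put $\tilde h(u)=h(u)-h(0)-\nabla h(0)^Tu$. Let $t=T(u)$, $g=\nabla\tilde h(u)$, $\alpha=1/\kappa$, and $u^+=(1-\alpha)u+\alpha t$. Firm nonexpansiveness of $\mathcal P$ gives $g^Tt\le-\|t\|^2$, and convexity gives $g^Tu\ge\tilde h(u)$. Since $L\alpha=1-\alpha$,

$$\begin{aligned}\tilde h(u^+)&\le(1-\alpha)\tilde h(u)-\alpha\|t\|^2+\tfrac12\alpha(1-\alpha)\|t-u\|^2,\\ \|u^+\|^2&=(1-\alpha)\|u\|^2+\alpha\|t\|^2-\alpha(1-\alpha)\|t-u\|^2.\end{aligned}$$

Thus $\tilde h(u)+\frac12\|u\|^2$ contracts by the factor $1-\alpha$. It lies between $\frac12\|u\|^2$ and $\frac\kappa2\|u\|^2$. □

### 2.2 Quadratic Problems

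For quadratic $f$, a linear map turns $F$ into a gradient. The idea is that of the forward-backward envelope [16]. The rate then follows from a Lyapunov argument of Nesterov type [15].

**Theorem 2.4.** *Let Assumption 2.1 hold with $f$ quadratic. If $\epsilon\kappa\le1$ and the step $\delta\le\sqrt\epsilon/2$ is constant, then $u_n\to u^*$ in Algorithm 1. If $\epsilon=1/\kappa$ and $\delta=\sqrt\epsilon/2$, then*

$$\|T(u_n)-u^*\|\le3\kappa^2\Big(1-\frac1{\sqrt\kappa+2}\Big)^{n/2}\|u_0-u^*\|.$$

*Proof.* Write $\nabla h(u)=A^2u-b$, with $A$ symmetric and positive semidefinite. The convex function $\psi(w)=\frac12\|w\|^2-\frac12\operatorname{dist}(w,\Omega)^2$ has gradient $\mathcal P$. Hence

$$\Phi(y)=\tfrac12\|y\|^2+\psi(b-Ay)$$

is 1-strongly convex, has a $\kappa$-Lipschitz gradient, and satisfies $\nabla\Phi(Au)=AF(u)$. Translate $\Phi$ so that its minimizer $Au^*$ is the origin and its minimum is zero.

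Put $y_n=A(u_n-u^*)$, $p_n=Az_n$, $w_n=y_n-p_n$, and $g_n=\nabla\Phi(w_n)$. By Lemma 2.2,

$$p_{n+1}=\omega(p_n+\epsilon g_n),\qquad y_{n+1}=(1-\omega)y_n+\omega(w_n-\epsilon g_n).$$

Convexity and $\epsilon\kappa\le1$ imply

$$\Phi(y_{n+1})\le(1-\omega)\Phi(y_n)+\omega\Phi(w_n)-\tfrac12\omega\epsilon\|g_n\|^2.\tag{2.2}$$

Using $\Phi(w_n)\le\Phi(y_n)-g_n^Tp_n$, we obtain

$$\Phi(y_{n+1})+\frac{\|p_{n+1}\|^2}{2\omega\epsilon}\le\Phi(y_n)+\frac{\omega\|p_n\|^2}{2\epsilon}.$$

Since $\omega<1$, it follows that $p_n\to0$. Therefore $g_n\to0$, $w_n\to0$, and $T(v_n)\to u^*$. The pair $(u_n-u^*,z_n)$ thus follows the linear iteration for $F(u)=u-u^*$, with a forcing term that tends to zero. That iteration is stable by [10, Theorem 2.3], so $u_n\to u^*$.

For the rate, let $r=\sqrt\kappa$, so that $\omega=r/(r+2)$. Put $a_n=y_n-(r+1)p_n$. Then $a_{n+1}=m_n-g_n/r$, where

$$m_n=(1-1/r)a_n+w_n/r=w_n+(r-1)(w_n-y_n).$$

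The first expression gives $\|m_n\|^2\le(1-1/r)\|a_n\|^2+\|w_n\|^2/r$. The second gives

$$g_n^Tm_n\ge r\Phi(w_n)-(r-1)\Phi(y_n)+\tfrac12\|w_n\|^2.$$

Consequently

$$\tfrac12\|a_{n+1}\|^2\le(1-1/r)\big(\tfrac12\|a_n\|^2+\Phi(y_n)\big)-\Phi(w_n)+\tfrac12\epsilon\|g_n\|^2.$$

Add (2.2) divided by $\omega$. The quantity $W_n=\frac12\|a_n\|^2+(1+2/r)\Phi(y_n)$ then satisfies $W_{n+1}\le\frac{r+1}{r+2}W_n$. Finally, $\|a_0\|\le2\kappa\|y_0\|$, so $2W_0\le7\kappa^3\|u_0-u^*\|^2$, while $\|T(u_n)-u^*\|^2\le\kappa\|y_n\|^2\le2\kappa W_n$. □

### 2.3 The Lower Bound

We now show that no choice of weights extends this acceleration to general $f$.

**Theorem 2.5.** *There is an absolute constant $c>0$ with the following property. Let $\kappa\ge2$ and $1\le n\le c\kappa/\log^3\kappa$. For every averaged method with $n$ evaluations there is a problem satisfying Assumption 2.1, in dimension $N=n^2+n+1$, for which*

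$$\|x_n-u^*\|>\tfrac12\|u_0-u^*\|.$$

*The box can be chosen bounded, $f$ infinitely differentiable, and every active constraint binding.*

Fix the method. By decreasing $c$ we may assume that $L$ is as large as needed. Let $V=\{0,\dots,n-1\}$ and $I=V\cup\{*\}$, where $*$ labels the solution.

We build the problem one coordinate at a time. A *record* consists of an interval $[0,b]$, a number $x_0\in[0,b]$, and numbers $g_i$, $i\in V$. These determine

$$t_i=\min(b,(-g_i)_+),\qquad x_i=Y_ix_0+\sum_{j<i}c_{ij}t_j.$$

We also set $g_*=x_*=0$. A record describes one coordinate of a possible run, with $g_i$ standing for the corresponding component of $\nabla h(x_i)$.

Call weights $\Lambda_{ij}\ge0$, for distinct $i,j\in I$, *balanced* if $\sum_j\Lambda_{ij}=\sum_j\Lambda_{ji}$ for all $i$. For such weights and $g,x\in R^I$, define

$$B(g,x)=\sum_{i,j}\Lambda_{ij}g_i(x_i-x_j),\qquad E(g)=B(g,g)=\tfrac12\sum_{i,j}\Lambda_{ij}(g_i-g_j)^2.$$

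**Lemma 2.6.** *Under the hypotheses of Theorem 2.5, there are no balanced weights such that every record satisfies*

$$B(g,x)-E(g)/L+x_n^2\le\tfrac12x_0^2.\tag{2.3}$$

We prove the lemma in § 2.4. To deduce the theorem we use the interpolation theorem of [17]. It states that finitely many triples $(x_i,g_i,h_i)$ are the points, gradients, and values of a convex function with $L$-Lipschitz gradient if and only if

$$\sigma_{ij}\equiv g_i^T(x_i-x_j)-\frac{\|g_i-g_j\|^2}{2L}\ge h_i-h_j\quad\text{for all }i\ne j.\tag{2.4}$$

*Proof of Theorem 2.5.* Fix $\gamma\in(0,1)$. Associate with each record the vector

$$\big((\sigma_{ij}+\gamma x_0^2)_{i\ne j},\ x_n^2-\tfrac12x_0^2\big)\in R^N.$$

Scaling a record by a positive factor scales this vector by the square of that factor. The finite sums of these vectors therefore form a convex cone $\mathcal C$. We claim that $\mathcal C$ meets the open convex cone

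$$\mathcal O=\{(s,e):\ e>0,\text{ and there are numbers }h_i\text{ with }s_{ij}>h_i-h_j\text{ for all }i\ne j\}.$$

Otherwise some nonzero functional $\sum\Lambda_{ij}s_{ij}+\alpha e$ is nonpositive on $\mathcal C$ and nonnegative on $\mathcal O$. The second property forces $\alpha\ge0$ and makes $\Lambda$ nonnegative and balanced. The record with $g=0$ and $x_0=b=1$ rules out $\alpha=0$. Dividing by $\alpha$ gives (2.3) for every record, contrary to Lemma 2.6.

By Carathéodory's theorem, a point of $\mathcal C\cap\mathcal O$ is a sum of $N$ record vectors, some possibly zero. Use those records as the coordinates of vectors $x_i,g_i,t_i\in R^N$. Then

$$\sigma_{ij}+\gamma\|x_0\|^2>h_i-h_j,\qquad\|x_n\|^2>\tfrac12\|x_0\|^2.$$

Adding the inequalities for $(i,*)$ and $(*,i)$ gives

$$\|g_i\|^2/L<g_i^Tx_i+2\gamma\|x_0\|^2.$$

The case $i=0$ shows that $x_0\ne0$, so we normalize $\|x_0\|=1$ and $h_*=0$. Since $\|t_i\|\le\|g_i\|$, induction on $i$ bounds all $x_i$ and $g_i$, and hence all $h_i$, independently of $\gamma$.

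Let $\gamma\to0$ along a subsequence on which the data converge, allowing the upper bounds to converge in $[0,\infty]$. The limit satisfies (2.4). For the interpolating function $h$ we have $T(x_i)=t_i$ and $T(0)=0$. Thus $u^*=0$, and the method started at $x_0$ returns a point with $\|x_n\|\ge1/\sqrt2$.

Finally, replace infinite upper bounds by large ones and zero upper bounds by small positive ones. Mollify $h$, and add a small linear function so that all components of $\nabla h(0)$ are positive. These changes preserve Assumption 2.1 and $u^*=0$, and make every active constraint binding. They can be made to alter $T$ arbitrarily little on any given bounded set, so $\|x_n\|>1/2$ is preserved. □

### 2.4 Proof of Lemma 2.6

Suppose that balanced weights satisfy (2.3). For $S\subset V$ let $\mathbf 1_S\in R^I$ be its indicator, and define

$$X_i^S=\sum_{j\in S,\ j<i}c_{ij},\qquad X_*^S=0,\qquad\operatorname{cut}(S)=E(\mathbf 1_S)=\sum_{i\in S,\ j\notin S}\Lambda_{ij}.$$

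Thus $X^S$ is the response of the method to a unit input at the times in $S$. It is additive over disjoint sets, takes values in $[0,1]$, and satisfies

$$Y_j+X_j^V=1,\qquad j\in V.\tag{2.5}$$

We will find an index at which both terms are small. All records below have $b=1$.

**Step 1: the network.** Give the pair $\{i,j\}$ the conductance $w_{ij}=(\Lambda_{ij}+\Lambda_{ji})/2$. The effective resistance $R(i,j)$ is the least constant such that

$$(g_i-g_j)^2\le R(i,j)E(g)\quad\text{for all }g.\tag{2.6}$$

It is infinite between different components. We use two classical facts [13, Chapter 2]. First, $R$ is a metric on each component. Second, by Foster's theorem, the sum of $w_{ij}R(i,j)$ over the edges of positive conductance is at most $|I|-1=n$.

Let $m=\operatorname{cut}(V)=\sum_jw_{j*}$. The record $x_0=1$, $g=-\mathbf 1_V$ has $x_i=1$ for $0\le i\le n$. So (2.3) gives $m(1+1/L)\ge1/2$, and $m\ge1/4$.

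Put $Y_*=0$. The record $x_0=1$, $g=LY/2$ has $t=0$ and $x=Y$. So (2.3) gives $E(Y)\le2/L$. Choose $j_0\in V$ with $w_{j_0*}\ge m/n$. Then

$$R(j_0,*)\le n/m,\qquad Y_{j_0}^2\le8n/L.\tag{2.7}$$

**Step 2: two estimates for the response.** For nonempty $S$ put

$$s(S)=\max_{i\in S}X_i^S,\qquad a(S)=Ls(S)+2.$$

Balance and $X^S\ge0$ imply

$$B(\mathbf 1_S,X^S)=\sum_{j\notin S,\ i\in S}\Lambda_{ji}X_i^S-\sum_{i\in S,\ j\notin S}\Lambda_{ij}X_j^S\le s(S)\operatorname{cut}(S).\tag{2.8}$$

Consider any record with $x_0=0$, $g\le-1$ on $S$, and $g\ge0$ off $S$. It has $t=\mathbf 1_S$ and $x=X^S$, whatever the magnitudes of the $g_i$. This is where the projection hides information. For all such $g$, (2.3) gives

$$B(g,X^S)\le E(g)/L.\tag{2.9}$$

First let $q=(X^S-s(S))_+$, which vanishes on $S\cup\{*\}$, and take $g=Lq/4-\mathbf 1_S$. Since $q_i(X_i^S-X_j^S)\ge q_i(q_i-q_j)$, we have $B(q,X^S)\ge E(q)$. Also $E(g)\le L^2E(q)/8+2\operatorname{cut}(S)$. Hence (2.8) and (2.9) yield

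$$E(q)\le8a(S)\operatorname{cut}(S)/L^2.\tag{2.10}$$

This is an approximate maximum principle: it limits how far $X^S$ can exceed its maximum on $S$.

Next take $g=X^S-2\cdot\mathbf 1_S$. We obtain

$$E(X^S)-2\operatorname{cut}(S)\le\big(2E(X^S)+8\operatorname{cut}(S)\big)/L.$$

For $L\ge4$ this implies

$$E(X^S)\le8\operatorname{cut}(S).\tag{2.11}$$

**Step 3: nested partitions.** We partition $V$ by effective resistance, an idea used for graph clustering in [1]. The tree embedding theorem of [5] has the following form. For every metric $d$ on $n$ points there is a random ultrametric $d'\ge d$ such that $\mathbb E\,d'(i,j)\le C\log(n+1)\,d(i,j)$ for all $i,j$. Here and below, $C$ denotes an absolute constant.

Let $\Delta_l=2^{-l}n/m$ for $l\ge0$, and apply this theorem to $d=\min(R,2\Delta_0)$ on $V$. By Foster's theorem we can fix $d'$ with

$$\sum_{\{i,j\}\subset V}w_{ij}d'(i,j)\le Cn\log L.$$

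The *cells of level $l$* are the classes of the equivalence relation $d'(i,j)\le\Delta_l$. These partitions are nested, and a cell of level $l$ has $R$-diameter at most $\Delta_l$. All cells of sufficiently large level are singletons. We regard cells at different levels as different objects and speak of parents, children, and descendants.

For a cell $S$ of level $l$, put $\beta(S)=4\Delta_l\operatorname{cut}(S)$. The sum of $\Delta_l$ over the levels that separate $i$ and $j$ is at most $2d'(i,j)$. The edges to $*$ contribute $m$ to the sum of the cuts at each level, and $\sum_l\Delta_lm=2n$. Therefore, for small $c$,

$$M_0\equiv n+\sum_{\text{all cells}}\beta(S)\le Cn\log L\le L.\tag{2.12}$$

Set

$$\ell=\lceil\log_2(2L^3)\rceil,\qquad\eta=\frac1{12\ell^2},\qquad K=\frac2\eta,\qquad\varrho=e^{1/(12\ell)}.$$

Then $(1+\eta)^\ell\le\varrho\le2$.

Let $S$ have level $l$. Suppose that $j$ lies in the parent of $S$, or that $l=0$ and $j=j_0$. Then $j$ is within resistance $2\Delta_l$ of a point of $S\cup\{*\}$. By (2.6) and (2.10),

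$$LX_j^S+2\le a(S)+2\sqrt{a(S)\beta(S)}\le\hat a(S)\equiv(1+\eta)a(S)+\tfrac K2\beta(S).\tag{2.13}$$

Additivity of $X^S$ now gives

$$a(S)\le\sum_{U\text{ child of }S}\hat a(U).\tag{2.14}$$

**Step 4: summing over the levels.** There may be arbitrarily many levels, so we cannot simply iterate (2.14). Let $M(S)$ be $|S|$ plus the sum of $\beta$ over all proper descendants of $S$. We claim that every cell satisfies

$$a(S)\le KM(S)^{1+1/\ell}.\tag{2.15}$$

A singleton has $s(S)=0$, because the method is explicit, so (2.15) holds for it. We proceed by induction from larger levels to smaller ones.

Let $S$ have level $l$, write $M=M(S)$, and let $\mathcal D$ be the set of its descendants at level $l+\ell$. The number

$$M'=M-\sum_{U\in\mathcal D}M(U)$$

is the sum of $\beta$ over the descendants of $S$ at levels $l+1,\dots,l+\ell$. Applying (2.14) through these levels gives

$$a(S)\le\varrho\Big(\sum_{U\in\mathcal D}a(U)+\tfrac K2M'\Big).\tag{2.16}$$

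Suppose first that $M(U)\le\frac{11}{12}M$ for all $U\in\mathcal D$. Since $\varrho(11/12)^{1/\ell}\le1$, the induction hypothesis gives

$$a(S)\le KM^{1/\ell}\sum_{U\in\mathcal D}M(U)+KM'\le KM^{1+1/\ell}.$$

Otherwise some $S^\circ\in\mathcal D$ has $M(S^\circ)>\frac{11}{12}M$. The induction hypothesis then gives

$$A\equiv\varrho\Big(\sum_{U\in\mathcal D,\ U\ne S^\circ}a(U)+\tfrac K2M'\Big)\le2KM^{1/\ell}(M-M(S^\circ))\le\tfrac16KM^{1+1/\ell}.$$

Let $i_0$ be the smallest index in $S^\circ$, so that $X_{i_0}^{S^\circ}=0$. The set $S\setminus S^\circ$ is partitioned by the cells that branch off the path from $S$ down to $S^\circ$. The parent of each of these cells contains $i_0$. Apply (2.13) to each of them, and then expand by (2.14) down to level $l+\ell$. This gives

$$LX_{i_0}^S=LX_{i_0}^{S\setminus S^\circ}\le A.$$

For $i\in S^\circ$, (2.6), (2.11), and (2.12) imply

$$(X_i^S-X_{i_0}^S)^2\le8\Delta_{l+\ell}\operatorname{cut}(S)=2^{1-\ell}\beta(S)\le L^{-2}.$$

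Since $X^{S^\circ}\le X^S$, we conclude that $a(S^\circ)\le A+3$. By (2.16),

$$a(S)\le2a(S^\circ)+A\le3A+6\le KM^{1+1/\ell}.$$

This proves (2.15).

**Step 5: the contradiction.** We have $M(S)^{1/\ell}\le L^{1/\ell}\le2$ for every cell. Sum (2.13) at $j_0$ over the cells of level zero, and use (2.15) and (2.12). The result is

$$LX_{j_0}^V\le4KM_0\le Cn\log^3L.$$

Together with (2.5) and (2.7), this gives

$$1\le\sqrt{8n/L}+Cn\log^3L/L,$$

which is false when $c$ is sufficiently small. □

## 3 A Degenerate Example

We now show that the step restriction in Theorem 2.4 is sharp. For $k>0$ consider

$$f(x,y)=\tfrac12(x^2+y^2)+\frac{k}{2\epsilon}(x-y)^2,\qquad\Omega=\{(x,y):y\ge0\}.\tag{3.1}$$

The solution is the origin, where the constraint is active but not binding. The Hessian has eigenvalues $1$ and $\kappa=1+2k/\epsilon$, and

$$F(x,y)=\Big(x+\frac k\epsilon(x-y),\ \ y-\frac k\epsilon(x-y)_+\Big).$$

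Along every solution of (1.1), $x-y$ decays exponentially, and hence so does $y$. The problem therefore satisfies Assumption 2.6 of [10].

**Theorem 3.1.** *Let $\theta>1/4$. For every sufficiently small $k>0$ there is $\epsilon_0>0$ with the following property. If $\epsilon<\epsilon_0$ and the constant step satisfies $\delta^2\ge\theta\epsilon$, then the iterates of Algorithm 1 for (3.1) are unbounded from every initial point $u_0=(a,a)$ with $a>0$.*

Here $\epsilon\kappa=\epsilon+2k$ can be arbitrarily small. The mechanism is that each impact with the bound starts a fast oscillation of $x-y$. Only its positive half pushes on $y$, so the iterate leaves the bound much faster than it arrived.

*Proof.* Write $u=(x,y)$, $z=(\xi,\zeta)$, and $d=x-\xi-(y-\zeta)_+$. One step is

$$\begin{aligned}\xi^+&=\omega(\xi+\epsilon(x-\xi)+kd),&x^+&=x-\xi^+,\\ \zeta^+&=\omega(\zeta+\epsilon(y-\zeta)_+-kd_+),&y^+&=(y-\zeta^+)_+.\end{aligned}\tag{3.2}$$

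This map is positively homogeneous. It is continuous in the state and in $(\omega,\epsilon)$, including at $(1,0)$. Note that $1-\omega\le\sqrt{\epsilon/\theta}$.

Assume $\epsilon\le1$. If $y\ge\max(\zeta,0)$, then $\zeta^+\le y$, and neither projection displayed in Algorithm 1 acts. We call such a step *free*. With $p=x-y$ and $q=\xi-\zeta$, a free step has $d=p-q$ and

$$q^+=\omega(q+\epsilon d+k(d+d_+)),\qquad p^+=p-q^+,\tag{3.3}$$

$$\zeta^+=\omega((1-\epsilon)\zeta+\epsilon y-kd_+),\qquad y^+=y-\zeta^+.\tag{3.4}$$

We will show that an orbit in the cone

$$\mathcal K=\{0\le y<\zeta,\ \ |p|+|q|\le\epsilon\zeta\}$$

returns to $\mathcal K$ with $\zeta$ at least doubled. Put $G=3\exp(\pi/\sqrt{4\theta-1})$.

**Step 1: the impact.** Take $(\omega,\epsilon)=(1,0)$ and start from $x=y\in[0,1]$, $\xi=\zeta=1$. After one step, $y=0$, $\zeta=1$, $|x|\le1$, and $|\xi-1|\le k$. From then on $\zeta$ is nonincreasing, and $y=0$ as long as $\zeta>0$. Hence

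$$(y-\zeta)_+=y+(-\zeta)_+,\qquad y^+=y+(-\zeta^+)_+.$$

With $D=\sqrt k\,(x-y)$, the iteration is a consistent one-step scheme, with step $\sqrt k$, for the Lipschitz system

$$D'=-\xi-(-\zeta)_+,\qquad\xi'=D,\qquad\zeta'=-D_+.$$

Its initial values tend uniformly to $(0,1,1)$ as $k\to0$, so it converges to the corresponding solution on bounded time intervals.

That solution has $D(s)=-\sin s$ until $s=3\pi/2$, when $\zeta$ reaches zero. Afterwards $D''=-D-D_+$, starting from $D=1$ and $D'=0$. Thus $D$ is periodic and $\zeta\to-\infty$.

It follows that, for every sufficiently small $k<1/2$, there is $n_1$ such that $\zeta_{n_1}\le-G$ for all these starting states. Fix such $k$ and $n_1$.

**Step 2: decay of the oscillation.** Let $\phi(p)=k(p^2+p_+^2)/2$. This function is $k$-strongly convex, and $\phi'$ is $2k$-Lipschitz. At $(\omega,\epsilon)=(1,0)$, (3.3) reads $q^+=q+\phi'(d)$ and $p^+=d-\phi'(d)$. Therefore

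$$\phi(p^+)+\tfrac12(q^+)^2\le\phi(p)+\tfrac12q^2-\tfrac k2q^2-(\tfrac12-k)\phi'(d)^2.$$

The decrease is strict unless $p=q=0$. By homogeneity and compactness, $\phi(p)+q^2/2$ contracts by a fixed factor for all $(\omega,\epsilon)$ near $(1,0)$. Solutions of (3.3) thus decay geometrically, at a rate independent of small $\epsilon$.

**Step 3: the return.** Start in $\mathcal K$ with $\zeta=1$. All estimates as $\epsilon\to0$ are uniform in this state and in $\delta\ge\sqrt{\theta\epsilon}$. By continuity, the state after $n_1$ steps is bounded and has $\zeta\le-G+o(1)$. Restart the count there, and follow (3.3) and (3.4).

Let $\gamma=(1-\omega)/\sqrt\epsilon\le\theta^{-1/2}<2$. Without the term in $d_+$, (3.4) is a consistent linear scheme for $(\sqrt\epsilon\,y,\zeta)$, with step $\sqrt\epsilon$, for

$$H'=-Z,\qquad Z'=H-\gamma Z.$$

Let $(H,Z)$ be the solution with initial value $(0,-1)$. By Step 2, $\sum_i(i+1)|d_i|=O(1)$. Superposition then gives, for bounded $n\sqrt\epsilon$,

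$$(\sqrt\epsilon\,y_n,\zeta_n)=G_n\,(H,Z)(n\sqrt\epsilon)+o(1),$$

where

$$G_n=-\zeta_0+\omega k\sum_{i<n}(d_i)_+$$

is bounded and at least $G-o(1)$.

With $\nu=\sqrt{1-\gamma^2/4}$ we have $H(s)=e^{-\gamma s/2}\sin(\nu s)/\nu$. Its first positive zero is $s^*=\pi/\nu$, and $Z(s^*)=e^{-\pi\gamma/(2\nu)}\ge3/G$.

Consider the first $n$ with $y_n<\zeta_n$. All earlier steps are free, so the true orbit agrees with (3.3) and (3.4) up to that time and has $y\ge0$. This event cannot occur near $s=0$, where $\zeta_n<0$. It cannot occur in a compact subset of $(0,s^*)$, where $y_n$ has order $\epsilon^{-1/2}$. It must occur before the solution of (3.4) becomes negative just after $s^*$.

Hence $n\sqrt\epsilon=s^*+o(1)$ and $\zeta_n\ge3-o(1)$. By Step 2, $|p_n|+|q_n|$ is exponentially small in $\epsilon^{-1/2}$. For small $\epsilon$ the state is therefore in $\mathcal K$, with $\zeta_n\ge2$.

**Step 4: the start.** If $u_0=(a,a)$, then $z_0=\delta(a,a)$. Thus $p=q=0$ as long as the steps are free, and (3.4) is then linear. Its characteristic polynomial has discriminant

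$$\omega^2\epsilon\big(\epsilon/\delta^2-4(1-\epsilon)\big),$$

which is negative for small $\epsilon$. If all steps were free, $y_n$ would change sign, which is impossible. So the orbit enters $\mathcal K$.

By homogeneity, $\zeta$ at least doubles on each subsequent return. At each such return $y_{n-1}=y_n+\zeta_n\ge\zeta_n$, so the iterates are unbounded. □

If $\Omega$ is given finite additional bounds that are inactive at the origin, the same example shows that the solution is unstable.

## 4 Conclusions

Bound constraints limit explicit ΨTC in two ways. First, degeneracy destroys stability for arbitrary $\delta$. On quadratics satisfying Assumption 2.1 with $\epsilon\kappa\le1$, the restriction $\delta\le\sqrt\epsilon/2$ guarantees convergence, and no larger constant does. Second, prescribed steps within that restriction give an averaged method, and for general $f$ no averaged method improves on forward Euler by more than logarithmic factors.

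The lower bound requires nonnegative weights fixed in advance. It does not cover residual-based step control such as the strategy in [10], or schemes with negative weights. Whether either can achieve a square-root rate from evaluations of (1.1) alone remains open, as does the removal of the logarithms.
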